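# The Smooth End of Gaussian Continuation for Atomic Clusters: Hard Spheres and Spherical Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian continuation begins by minimizing a heavily smoothed energy. We identify this first problem for $n$ identical atoms in $\mathbf R^3$ with a Lipschitz, integrable, single-well pair potential $h$. If $\int h>0$ and the tail satisfies an exponential moment condition, smoothing turns the atoms into sticky hard spheres. The rescaled global minimizers approach packings with the most contacts, and beyond a width independent of $n$ there are exponentially many local minimizers. If $\int h>0$ and the tail is a power, the limit consists of hard spheres attracting by that power. If $\int h<0$, the cluster collapses to a point at a finite width. When, in addition, the Fourier transform of $h$ changes sign once and $n\ge6$, the global minimizers emerge from the collapse as spherical designs of the largest strength possible for $n$ points. These cases cover the Morse potential for all values of its range parameter but one.

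**Key words:** global minimization, continuation methods, Gaussian transformation, atomic clusters, spherical designs

**AMS subject classification:** 90C26, 92E10, 05B30, 52C17

## 1 Introduction

We are concerned with minimizing the energy of a cluster of identical atoms,
$$f(x)=\sum_{i<j}h(r_{ij}),\qquad r_{ij}=\|x_i-x_j\|,\quad x_1,\dots,x_n\in\mathbf R^3. \tag{1}$$
The continuation approach of Wu [21], like the diffusion equation method [10, 17], replaces $f$ by its Gaussian average $\langle f\rangle_\lambda$ of width $\lambda$. One minimizes $\langle f\rangle_\lambda$ for a large $\lambda$ and follows the solution as $\lambda$ decreases. The first problem in this sequence is meant to be the easy one. We ask what this problem is, and what shape its solutions have.

For other objectives the answer is reassuring. The distance geometry objective becomes convex at a finite width [15]. A rapidly decaying function with negative integral becomes convex on any fixed ball [14]; see also [11]. There is also a bound on the value at the end of the continuation curve [13]. But a cluster energy with $n\ge3$ is not integrable, even modulo translations, and these results do not describe its smooth end. The outward drift of the smoothed pair well is familiar from computations [10], but we know of no earlier determination of the limiting cluster problem.

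In this paper we show that the answer depends on the sign of $m=\int_{\mathbf R^3}h$. All results are for single-well potentials (Assumption 1).

1. If $m>0$ and the tail is short (Assumption 2), the cluster grows like $\lambda^2$. The limit is the *contact number problem* for $n$ equal balls, which is open in three dimensions [1] (Theorem 1). Beyond a width independent of $n$, there are at least $c\cdot1.13^n$ noncongruent local minimizers for every $n\ge6$ (Theorem 2).

2. If $m>0$ and the tail is a power (Assumption 3), the cluster grows like $\lambda\sqrt{\log\lambda}$. In the limit the atoms are hard spheres that attract by the same power (Theorem 1).

3. If $m<0$, the cluster collapses at a finite width $\lambda_c$. Suppose also that $\hat h$ changes sign once (Assumption 4) and that $n=4$ or $n\ge6$. Then the limit as $\lambda\uparrow\lambda_c$ is the problem of finding an *$n$-point spherical design of maximal strength*, which is also unsolved in general (Theorem 3). For large $n$, on a fixed interval of widths, the Hessian at a global minimizer has $n$ eigenvalues below $e^{-c\sqrt n\log n}$ (Theorem 4).

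The closest work to the third case concerns probability measures and power-law potentials. Davies, Lim and McCann [3] proved that the minimizers for $r^4/4-r^2/2$ are the measures on a certain sphere that share its moments through order two. That is the leading-order problem at $\lambda_c$. Uniform shells are known to be optimal for a range of other powers [3, 7]. We treat finitely many atoms, and resolve the degeneracy of the quartic problem up to the maximal design strength, which is of order $\sqrt n$. Designs are known to minimize suitable polynomial energies on a prescribed sphere [18], and the separation of polynomial degrees by a flat kernel is familiar in interpolation [6]. Here neither the sphere nor the degree is prescribed.

Concerning the first two cases, the passage between sticky spheres and soft potentials has been studied numerically by varying the range of the potential [19, 20]. For $n=13$, [19] reports 97,221 stable sticky clusters against 1,510 Lennard-Jones minima. Our results show that, for short tails and $m>0$, heavy smoothing moves the problem to the sticky end of this comparison.

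Section 2 gives the assumptions. Section 3 derives the hard-sphere limits, and Section 4 counts local minimizers. Section 5 treats the collapse, and Section 6 its conditioning. Section 7 concludes.

## 2 The Setting

We identify a radial function on $\mathbf R^3$ with its profile. A configuration is *centered* if $\sum_ix_i=0$. Unless $n$ is said to be fixed, the positive constants $c,C$ do not depend on $n$ or $\lambda$.

**Definition 1** *The transformation of $f$ is*
$$\langle f\rangle_\lambda(x)=(\pi\lambda^2)^{-3n/2}\int f(x')\,e^{-\|x-x'\|^2/\lambda^2}dx'.$$

By [21, Theorem 5], it is again a pair energy:
$$\langle f\rangle_\lambda(x)=\sum_{i<j}h_\lambda(r_{ij}),\qquad h_\lambda=h*G_\lambda,\quad G_\lambda(y)=(2\pi\lambda^2)^{-3/2}e^{-\|y\|^2/2\lambda^2}. \tag{2}$$

The first assumption is in force throughout. The other three are alternatives.

**Assumption 1 (single well)** *The potential $h$ is Lipschitz and integrable over $\mathbf R^3$. For some $r_0>0$ it is nonincreasing on $[0,r_0]$ and nondecreasing on $[r_0,\infty)$, and $h(r_0)<\min(h(0),0)$.*

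**Assumption 2 (short tail)** *We have $m>0$, and for some $k_0>0$,*
$$\int|h(y)|e^{k_0\|y\|}dy<\infty,\qquad \int h(y)e^{k_0y_1}dy<0.$$

**Assumption 3 (power tail)** *We have $m>0$, and $r^ph(r)\to-A$ as $r\to\infty$, where $A>0$ and $3<p<\infty$.*

**Assumption 4 (one Fourier sign change)** *For some $\omega_0>0$, the function $\hat h(\omega)=\int h(y)e^{-i\omega y_1}dy$ is negative on $[0,\omega_0)$ and nonnegative on $[\omega_0,\infty)$. In particular $m<0$.*

For example, the Morse potential $e^{2\rho(1-r)}-2e^{\rho(1-r)}$ has
$$\hat h(\omega)=16\pi\rho e^\rho\left[\frac{e^\rho}{(4\rho^2+\omega^2)^2}-\frac1{(\rho^2+\omega^2)^2}\right].$$
It satisfies Assumption 4 for $0<\rho<\log16$. It satisfies Assumption 2 for $\rho>\log16$, because $\hat h(ik)\to-\infty$ as $k\uparrow\rho$. The Lennard-Jones potential must be truncated before (2) makes sense, and $\min(T,r^{-12}-2r^{-6})$ satisfies Assumption 3 for all large $T$.

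Our first lemma is an instance of the variation diminishing property [8].

**Lemma 1** *There is $\lambda_c\in(0,\infty]$, finite exactly when $m<0$, with the following properties. For $0<\lambda<\lambda_c$ there is $r_\lambda>0$ such that $h_\lambda'<0$ on $(0,r_\lambda)$ and $h_\lambda'>0$ on $(r_\lambda,\infty)$. For $\lambda\ge\lambda_c$, $h'_\lambda>0$ on $(0,\infty)$. If $\lambda_c<\infty$, then $h''_{\lambda_c}(0)=0$.*

**Proof:** Write $\nabla h_\lambda=\nabla h*G_\lambda$, evaluate at $(r,0,0)$, and expand the factor $e^{ry_1/\lambda^2}$. This gives
$$h_\lambda'(r)=G_\lambda(r)\sum_{j\ge0}\alpha_jb_jr^{2j+1},\qquad b_j=\int_0^\infty h'(s)s^{3+2j}e^{-s^2/2\lambda^2}ds,$$
with $\alpha_j=\alpha_j(\lambda)>0$. Since $h'(s)(s^2-r_0^2)$ is nonnegative and not almost everywhere zero, $b_{j+1}>r_0^2b_j$. Also $r_0^{-2j}b_j\to+\infty$.

If $b_0\ge0$, all later coefficients are positive, so $h'_\lambda>0$. If $b_0<0$, let $j_0$ be the first index with $b_{j_0}\ge0$. Then the series divided by $r^{2j_0+1}$ increases strictly from $-\infty$ to $+\infty$.

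Finally,
$$e^{r_0^2/2\lambda^2}b_0=\int_0^\infty h'(s)s^3e^{-(s^2-r_0^2)/2\lambda^2}ds$$
increases strictly with $\lambda$, from $-\infty$ to $\int_0^\infty h's^3ds=-3m/4\pi$. Let $\lambda_c$ be its zero, or $\infty$ if there is none. $\square$

For $\lambda\ge\lambda_c$, differentiating along a dilation shows that every stationary point has $x_1=\dots=x_n$. For $\lambda<\lambda_c$, an empty slab of width greater than $r_\lambda$ between two groups of atoms can be narrowed, and this lowers the energy. Hence global minimizers exist and satisfy
$$\max_{i,j}r_{ij}\le(n-1)r_\lambda. \tag{3}$$

## 3 Expansion

Let $m>0$. We look for a length $a_\lambda$ and an energy $\varepsilon_\lambda>0$ such that
$$\phi_\lambda(s)=h_\lambda(a_\lambda s)/\varepsilon_\lambda$$
has a limit as $\lambda\to\infty$.

**Lemma 2** *Under Assumption 2, $\int h(y)e^{ky_1}dy$ has a unique zero $k=\kappa$ in $(0,k_0)$. One can choose $a_\lambda=\kappa\lambda^2+\mathrm{const}$ and $\varepsilon_\lambda$ so that, with $L=\kappa a_\lambda$,*
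$$\phi_\lambda(1+t/L)\to\psi(t)=-(1+t)e^{-t} \tag{4}$$
*in $C^2$ on compact sets of $t$. Moreover, for large $\lambda$,*
$$|\phi_\lambda(s)|+|\phi_\lambda'(s)|+|\phi_\lambda''(s)|\le CL^5e^{-L(s-1)}\qquad(s\ge1). \tag{5}$$

**Proof:** We have
$$h_\lambda(r)=G_\lambda(r)\,B(r/\lambda^2,1/\lambda^2),\qquad B(k,\theta)=\int h(y)e^{ky_1-\theta\|y\|^2/2}dy.$$
The coefficient of $k^{2j}$ in $B(k,0)$ is a positive multiple of $\beta_j=\int_0^\infty h(s)s^{2j+2}ds$. There is $s_0>0$ with $h(s)(s^2-s_0^2)\le0$, so $\beta_{j+1}<s_0^2\beta_j$. Since $B(0,0)>0>B(k_0,0)$, there is a first index $j_0\ge1$ with $\beta_{j_0}\le0$. Then $k^{-2j_0}B(k,0)$ has a negative derivative. Thus $\kappa$ is unique and $B_k(\kappa,0)<0$.

Taylor expansion of $B$ at $(\kappa,0)$ gives
$$\frac{\lambda^2h_\lambda(\kappa\lambda^2+z)}{G_\lambda(\kappa\lambda^2)}\to B_k\,(z-z_0)e^{-\kappa z},\qquad z_0=-B_\theta/B_k.$$
The convergence is locally uniform for complex $z$, so derivatives converge too. This is (4), with $a_\lambda=\kappa\lambda^2+z_0+1/\kappa$ and $\varepsilon_\lambda$ a suitable positive multiple of $\lambda^{-5}e^{-\kappa^2\lambda^2/2}$.

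Completing the square, with $\mathbf e=(1,0,0)$, we also have
$$e^{\kappa r}h_\lambda(r)=e^{\kappa^2\lambda^2/2}\int h(y)e^{\kappa y_1}G_\lambda\big((r-\kappa\lambda^2)\mathbf e-y\big)\,dy.$$
For $\lambda\ge1$ the integral and its first two derivatives are uniformly bounded. So $|h_\lambda^{(j)}(r)|\le Ce^{\kappa^2\lambda^2/2-\kappa r}$ for $j\le2$, and (5) follows. $\square$

Thus the well keeps a fixed width while it moves out to distance $\kappa\lambda^2$. Relative to the bond length, it becomes arbitrarily narrow.

**Lemma 3** *Under Assumption 3, take $a_\lambda=\lambda\sqrt{2(p-3)\log\lambda}$ and $\varepsilon_\lambda=Aa_\lambda^{-p}$. Then for some $c_0>0$, uniformly on compact subsets of $(0,\infty)$,*
$$\phi_\lambda(s)=(c_0+o(1))\,\lambda^{(p-3)(1-s^2)}(\log\lambda)^{p/2}-(1+o(1))\,s^{-p}. \tag{6}$$

**Proof:** Let $\|z\|=r=sa_\lambda$, and fix $0<\eta<1/2$. Split $\int h(y)G_\lambda(z-y)\,dy$ into three parts.

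On $\|y\|\le\lambda/\log\lambda$ we have $G_\lambda(z-y)=(1+o(1))G_\lambda(r)$. This part is $(m+o(1))G_\lambda(r)$.

The ball $\|y-z\|\le\eta r$ has Gaussian mass $1-o(1)$. This part is $-Ar^{-p}(1+O(\eta)+o(1))$.

On the rest, $|h|\le C(\log\lambda/\lambda)^p$, and the Gaussian mass is at most $Ce^{-\eta^2r^2/4\lambda^2}$, a negative power of $\lambda$. This part is $o(r^{-p})$.

Divide by $\varepsilon_\lambda$ and let $\eta\to0$. $\square$

**Definition 2** *A packing is a configuration $u$ with $\|u_i-u_j\|\ge1$ for $i\ne j$, and a contact is a pair at distance $1$. Put $F_p(u)=-\sum_{i<j}\|u_i-u_j\|^{-p}$. Under Assumption 2 we set $p=\infty$, so that $-F_p$ counts contacts. A packing is stable if every sufficiently close packing that is not an isometric image of it has a larger value of $F_p$.*

For $p=\infty$, stable means rigid when the contacts are kept.

**Theorem 1** *Let Assumption 1 and either Assumption 2 or Assumption 3 hold, and fix $n$. If $x^\lambda$ are centered global minimizers of $\langle f\rangle_\lambda$, then $x^\lambda/a_\lambda$ stays bounded as $\lambda\to\infty$, and each limit point minimizes $F_p$ over all packings. Moreover, every stable packing is the limit of $y^\lambda/a_\lambda$ for some local minimizers $y^\lambda$ of $\langle f\rangle_\lambda$, defined for all large $\lambda$.*

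**Proof:** Put $\phi_\infty(s)=+\infty$ for $s<1$ and $\phi_\infty(s)=-s^{-p}$ for $s\ge1$. We claim:

(a) for some $\vartheta_\lambda\to1$, $\phi_\lambda(\vartheta_\lambda s)\to\phi_\infty(s)$ for every $s\ge1$;

(b) $r_\lambda/a_\lambda\to1$;

(c) if $s_\lambda\to s\ge0$, then $\liminf\phi_\lambda(s_\lambda)\ge\phi_\infty(s)$.

For a short tail, (a) holds with $\vartheta_\lambda=1$. Since $\psi'(t)=te^{-t}$, Lemma 1 and (4) give $r_\lambda/a_\lambda=1+o(1/L)$ and $\min\phi_\lambda\to-1$. This proves (b), and (c) at $s=1$. For $s>1$ use (5). For $s<1$ and any $t<0$, eventually $\phi_\lambda(s_\lambda)\ge\phi_\lambda(1+t/L)$, and $\psi(t)\to\infty$ as $t\to-\infty$.

For a power tail, (6) gives (a) with $\vartheta_\lambda=1+(\log\lambda)^{-1/2}$. For each small $\eta>0$, eventually $\phi_\lambda(\vartheta_\lambda)<\phi_\lambda(1\pm\eta)$, which gives (b). Claim (c) follows from (6) for $s>0$, and then by monotonicity for $s=0$.

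Boundedness of $x^\lambda/a_\lambda$ follows from (3) and (b). Let $v$ be a limit point and $u$ any packing. Comparing $x^\lambda$ with $a_\lambda\vartheta_\lambda u$ and using (a) and (c), we see that $v$ is a packing and $F_p(v)\le F_p(u)$.

For the last assertion we argue as in [9]. Let $u$ be centered and stable. Minimize $\langle f\rangle_\lambda(a_\lambda\,\cdot)$ over the centered configurations in a small closed neighborhood of the orbit $O(3)u$. The same comparison shows that all limit points lie on that orbit. So the minimizers are eventually interior, and after orthogonal transformations they converge to $u$. $\square$

## 4 "Roughness"

In Theorem 1 the required width may grow with $n$. We now show that, for short tails, one width suffices to produce exponentially many local minimizers for all $n$. Call a local minimizer *nondegenerate* if the Hessian is positive definite transversally to rigid motions.

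**Theorem 2** *Under Assumptions 1 and 2 there is $\lambda_0$, depending only on $h$, with the following property. For all $n\ge6$ and $\lambda\ge\lambda_0$, $\langle f\rangle_\lambda$ has at least $c\cdot1.13^n$ nondegenerate local minimizers, no two of which are congruent, even after relabeling.*

**Proof:** *Columns.* Stack regular octahedra and icosahedra of unit edge along a common threefold axis, gluing consecutive blocks along a face. Cap zero, one or two end faces with regular tetrahedra, according to $n$ modulo $3$. The atoms are the vertices.

Starting from a triangle, an octahedron adds three atoms and an icosahedron adds nine. So the sequences of blocks correspond to the ordered sums of $1$'s and $3$'s equal to $N=\lfloor n/3\rfloor-1$. There are at least $c\zeta^N$ of these, where $\zeta^3=\zeta^2+1$, and $\zeta>1.46>1.13^3$. The gluing faces are exactly the triangles whose removal disconnects the edge graph. Hence the graph determines the sequence up to reversal.

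*Coordinates.* By Dehn's theorem [4], a strictly convex polyhedron with triangular faces is infinitesimally rigid. With $v$ vertices it has $3v-6$ edges, so its edge lengths are smooth local coordinates modulo rigid motions. Thus there is an absolute $\delta>0$ such that any edge lengths $\ell_e\in[1-\delta,1+\delta]$ determine a deformed column, block by block. These lengths are local coordinates for the cluster. In them the rescaled energy is
$$V(\ell)=\sum_e\phi_\lambda(\ell_e)+W(\ell),$$
where $W$ is the sum of $\phi_\lambda(r_{ij}(\ell))$ over the pairs that are not edges.

A long column could bend back on itself, and we use symmetry to prevent this. Call $\ell$ *symmetric* if it is invariant under the permutation of edges induced by the threefold rotation. By local uniqueness, each block then keeps its threefold symmetry. Its axis passes perpendicularly through the centers of its gluing faces, so all blocks share one axis.

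Let $\nu$ be the least number of consecutive blocks whose union contains atoms $i$ and $j$. In a regular block, each vertex outside a given face is at least $1/\sqrt3>0.55$ from the plane of that face. Nonadjacent vertices of a regular block are at least $\sqrt2$ apart. So, for small $\delta$ and symmetric $\ell$, a nonedge has $r_{ij}\ge0.55\nu$ if $\nu\ge2$, and $r_{ij}\ge1.1$ if $\nu=1$. In both cases
$$r_{ij}\ge\max(1.1,\ 1+0.05\nu). \tag{7}$$

*The nonedges are negligible.* Attach to each block a frame that depends smoothly on its edge lengths. In the frame of the first of the $\nu$ blocks, $x_j-x_i$ is obtained by composing $\nu-1$ rigid motions with bounded translations. Each edge length enters boundedly many of them. Hence the first and second partial derivatives of $r_{ij}$ are $O(\nu)$ and $O(\nu^2)$.

The distance $r_{ij}$ depends on at most $30\nu$ edges, and a given edge affects $O(\nu)$ pairs with a given $\nu$. By (5) and (7), at every symmetric $\ell$,
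$$|\partial_eW|+\sum_{e'}|\partial_e\partial_{e'}W|\le CL^5\sum_{\nu\ge1}\nu^4e^{-0.05L\nu}=o(1), \tag{8}$$
uniformly in the edge, the column and $n$.

*The minimizers.* Minimize $V$ over symmetric $\ell$ with all $|\ell_e-1|\le1/(2L)$. By (4), for large $\lambda$ we have $\phi_\lambda''\ge cL^2$ on this interval, and $\pm\phi_\lambda'(1\pm1/(2L))\ge cL$. By (8), no bound is attained at the minimizer.

Since $V$ is invariant under the permutation of edges, its gradient at a symmetric point is symmetric. It therefore vanishes at the minimizer, as in [16]. By (8) again, the full Hessian is strictly diagonally dominant with positive diagonal. We have found a nondegenerate local minimizer.

By (7), its pairs at distance below $1.05$ are exactly the edges. So columns with nonisomorphic graphs give noncongruent minimizers. $\square$

## 5 Collapse

We now suppose that Assumption 4 holds. At $\lambda_c$ the Hessian at the collapsed cluster vanishes identically, so all $3n-3$ internal modes become unstable together. The shape that emerges is decided by terms of higher order.

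Let $H_l:\mathbf R^3\to\mathbf R^{2l+1}$ list a basis of the homogeneous harmonic polynomials of degree $l$. Normalize it so that $H_l(y)\cdot H_l(z)=P_l(y\cdot z)$ for unit vectors, where $P_l$ is the Legendre polynomial. Then $\|H_l(y)\|=\|y\|^l$. Put
$$M_l(x)=\frac1n\sum_iH_l(x_i).$$

**Definition 3** *A list $u$ of $n$ unit vectors, repetitions allowed, is a spherical $t$-design if $M_1(u)=\dots=M_t(u)=0$. Let $\tau(n)$ be the largest strength $t$ for which one exists. Let $\mu(n)$ be the least value of $\|M_{\tau(n)+1}\|^2$ on the $n$-point $\tau(n)$-designs.*

We use three known facts.

- A $2k$-design has at least $(k+1)^2$ points [5]. So $\tau(n)$ is finite, and $\mu(n)>0$ by compactness.
- We have $\tau(n)\ge2$ for $n=4$ and for $n\ge6$ [12].
- For an absolute constant $C$, an $n$-point $t$-design exists whenever $n\ge Ct^2$ [2]. So $\tau(n)\ge c\sqrt n$ for large $n$.

We first show that minimizers are small, uniformly in $n$.

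**Lemma 4** *For every $\delta>0$ there is $\lambda_\delta<\lambda_c$ such that, for $\lambda_\delta<\lambda<\lambda_c$ and all $n$, every global minimizer of $\langle f\rangle_\lambda$ has diameter at most $\delta$.*

**Proof:** Put $q=h_\lambda-h_\lambda(0)$. The functions $h_\lambda$ converge uniformly to the strictly increasing function $h_{\lambda_c}$. So there is $\beta>0$ such that, for $\lambda$ near $\lambda_c$, $q\ge-\beta$ everywhere and $q\ge3\beta$ on $[\delta/2,\infty)$.

At a global minimizer let $U_i=\sum_kq(r_{ik})$. Comparison with the collapsed cluster gives $U_j\le0$ for some $j$. Moving atom $i$ to $x_j$ cannot lower the energy, so $U_i\le U_j-q(r_{ij})\le\beta$.

If $N_i$ atoms are at distance at least $\delta/2$ from $x_i$, then $3\beta N_i-\beta(n-1-N_i)\le\beta$. Thus $N_i\le n/4$, and any two atoms are within $\delta/2$ of a common atom. $\square$

Next we expand the energy in harmonics. Fourier inversion gives
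$$h_\lambda(r)=\int_0^\infty\frac{\sin\omega r}{\omega r}\,w(\omega)\,d\omega,\qquad w(\omega)=\frac{\omega^2\hat h(\omega)}{2\pi^2}e^{-\lambda^2\omega^2/2}.$$
Let $I_l(\lambda)=\int\omega^{2l}w\,d\omega$. By Lemma 1, $I_1(\lambda_c)=0$. Hence at $\lambda_c$, Assumption 4 gives
$$I_l=\int\omega^2(\omega^{2l-2}-\omega_0^{2l-2})\,w\,d\omega>0\qquad(l\ge2). \tag{9}$$
Since $dI_1/d(\lambda^2)=-I_2/2$, we also have $I_1\sim\frac12I_2\,(\lambda_c^2-\lambda^2)$.

Write the spherical Bessel functions as $j_l(z)=z^lg_l(z^2)/(2l+1)!!$. By Poisson's integral, $g_l(z^2)$ is the average of $\cos zt$ against the weight $(1-t^2)^l$ on $[-1,1]$. Thus
$$g_l(0)=1,\qquad |g_l|\le1,\quad|g_l'|\le1\quad\text{on }[0,\infty). \tag{10}$$
For vectors $y,z$ at angle $\alpha$, the addition theorem states that
$$j_0(\omega\|y-z\|)=\sum_{l\ge0}(2l+1)\,j_l(\omega\|y\|)\,j_l(\omega\|z\|)\,P_l(\cos\alpha).$$
With $\sigma_l=(2l+1)/((2l+1)!!)^2$, it yields
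$$E(x):=\frac2{n^2}\langle f\rangle_\lambda(x)+\frac{h_\lambda(0)}n=\sum_{l\ge0}E_l, \tag{11}$$
$$E_l=\sigma_l\int\omega^{2l}\Big\|\frac1n\sum_ig_l(\omega^2\|x_i\|^2)H_l(x_i)\Big\|^2w\,d\omega.$$

The term $E_0$ selects a radius. It equals $n^{-2}\sum_{i,j}K(\|x_i\|^2,\|x_j\|^2)$, where
$$
\begin{aligned}
K(s,t)&=\int g_0(\omega^2s)\,g_0(\omega^2t)\,w\,d\omega\\
&=I_0-\frac{I_1}6(s+t)+I_2\Big(\frac{s^2+t^2}{120}+\frac{st}{36}\Big)+O(|s|^3+|t|^3).
\end{aligned}\tag{12}
$$
This function is analytic in $(s,t,\lambda)$ near $(0,0,\lambda_c)$. The derivative of $K(s,s)$ is $-I_1/3+4I_2s/45+O(s^2)$. By the implicit function theorem it has a unique zero $s=R^2$ near $0$, and
$$R^2\sim\tfrac{15}8(\lambda_c^2-\lambda^2)\qquad(\lambda\uparrow\lambda_c). \tag{13}$$
By symmetry $\nabla K(R^2,R^2)=0$. Neither $R$ nor $K$ depends on $n$. Define
$$\Phi(x)=E(x)-K(R^2,R^2),\qquad D(x)=\frac1n\sum_i(\|x_i\|^2-R^2)^2,$$
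$$S(x)=\sum_{l\ge2}\gamma_l\|M_l(x)\|^2,\qquad\gamma_l=\sigma_l\int\omega^{2l}g_l(\omega^2R^2)^2\,w\,d\omega.$$

Because $w$ changes sign, the terms $E_l$ need not be nonnegative. The next lemma shows that the radial term absorbs this defect at all degrees at once.

**Lemma 5** *There are $\delta_0\in(0,1/2]$ and $\lambda_1<\lambda_c$ such that the following holds for $\lambda_1<\lambda<\lambda_c$. First, $0<\gamma_l\le C^l/l!$ for all $l\ge2$. Second, if $R\le\delta\le\delta_0$ and $x$ is a centered configuration of any size with all $\|x_i\|\le\delta$, then*
$$cD(x)+(1-C\delta)S(x)\le\Phi(x)\le CD(x)+(1+C\delta)S(x), \tag{14}$$
*where $C\delta_0\le1/2$.*

**Proof:** For $\lambda$ near $\lambda_c$ we have $|w|\le C\omega^2e^{-c\omega^2}$. Since $(2l+1)!!\ge2^ll!$,
$$\sigma_l\int\omega^{2l}(1+\omega^4)|w|\,d\omega\le C^l/l!\qquad(l\ge1). \tag{15}$$

Let $\bar\gamma_l$ be defined like $\gamma_l$, with $|w|$ in place of $w$. Put
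$$J_-=\int_0^{\omega_0}\omega^4|w|\,d\omega,\qquad J_+=\int_{\omega_0}^\infty\omega^4(1-\omega^2R^2)_+^2\,w\,d\omega.$$
By (10), for $l\ge2$ the negative part of the integral $\gamma_l$ is at most $\sigma_l\omega_0^{2l-4}J_-$. Its positive part is at least $\sigma_l\omega_0^{2l-4}J_+$. As $\lambda\uparrow\lambda_c$, $J_+-J_-\to I_2(\lambda_c)>0$, so $J_-/J_+$ stays below a constant less than $1$. Therefore
$$0<\bar\gamma_l\le C\gamma_l\qquad\text{uniformly in }l\ge2. \tag{16}$$

Put $d_i=\|x_i\|^2-R^2$, and let $\bar d$ be their mean. On $[0,\delta^2]^2$ the Hessian of $K$ differs by $O(\delta^2)$ from its value at the origin. Expanding about $(R^2,R^2)$ and using (12),
$$E_0-K(R^2,R^2)=I_2\Big(\frac D{60}+\frac{\bar d^{\,2}}{36}\Big)+O(\delta^2D). \tag{17}$$

For $l\ge1$, (10) gives
$$\frac1n\sum_ig_l(\omega^2\|x_i\|^2)H_l(x_i)=g_l(\omega^2R^2)M_l+\xi_l,\qquad\|\xi_l\|\le\omega^2\delta^l\sqrt D.$$
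Apply the inequality $\big|\|a+\xi\|^2-\|a\|^2\big|\le\delta\|a\|^2+2\|\xi\|^2/\delta$ and then (15). We obtain
$$\big|E_l-\gamma_l\|M_l\|^2\big|\le\delta\bar\gamma_l\|M_l\|^2+2\delta^{2l-1}D\,C^l/l!.$$
Since $x$ is centered, $M_1=0$. Summing over $l\ge1$ and using (16),
$$\Big|\sum_{l\ge1}E_l-S\Big|\le C\delta(S+D).$$
Together with (17) and $\bar d^{\,2}\le D$, this proves (14) for small $\delta_0$. $\square$

By Lemma 4 we may move $\lambda_1$ toward $\lambda_c$ so that $R\le\delta_0/2$ and all centered global minimizers lie in the ball of radius $\delta_0/2$. We now prove the main theorem of this section.

**Theorem 3** *Let Assumptions 1 and 4 hold, fix $n=4$ or $n\ge6$, and write $\tau=\tau(n)$. Let $x^\lambda$ be centered global minimizers of $\langle f\rangle_\lambda$. As $\lambda\uparrow\lambda_c$, the configurations*
$$x^\lambda\Big/\sqrt{\tfrac{15}8(\lambda_c^2-\lambda^2)}$$
*stay bounded. Each limit point is a spherical $\tau$-design, and it minimizes $\|M_{\tau+1}\|$ among all $n$-point $\tau$-designs. In addition,*
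$$\Phi(x^\lambda)\sim\sigma_{\tau+1}\,I_{\tau+1}(\lambda_c)\,\mu(n)\,R^{2\tau+2}. \tag{18}$$

**Proof:** Let $v$ be a $\tau$-design attaining $\mu(n)$, and put $u=x^\lambda/R$. Since $\Phi(x^\lambda)\le\Phi(Rv)$ and $D(Rv)=0$, Lemma 5 gives
$$
\begin{aligned}
\frac{cR^4}n\sum_i(\|u_i\|^2-1)^2+(1-C\delta)\sum_{l\ge2}\gamma_lR^{2l}\|M_l(u)\|^2
&\le\Phi(x^\lambda)\\
&\le(1+C\delta)\sum_{l>\tau}\gamma_lR^{2l}\|M_l(v)\|^2.
\end{aligned}\tag{19}
$$
By Lemma 4 we may let $\delta\to0$ as $\lambda\uparrow\lambda_c$. For each $l\ge2$, $\gamma_l\to\sigma_lI_l(\lambda_c)$, which is positive by (9). So the right side of (19) is $(1+o(1))\gamma_{\tau+1}\mu(n)R^{2\tau+2}$.

Every term on the left is nonnegative. Since $\tau\ge2$, the first sum forces $\|u_i\|\to1$. The terms with $2\le l\le\tau$ force $M_l(u)\to0$, and $M_1(u)=0$ by centering. Thus every limit point of $u$ is a $\tau$-design.

The term $l=\tau+1$ gives $\limsup\|M_{\tau+1}(u)\|^2\le\mu(n)$. By the definition of $\mu(n)$, it follows that $\|M_{\tau+1}(u)\|^2\to\mu(n)$. The two sides of (19) now give (18), and (13) gives the stated scaling. $\square$

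For $n=4$, $6$ and $12$, the designs of maximal strength are the tight designs of [5]: the regular tetrahedron, octahedron and icosahedron. For $n=13$ all thirteen atoms lie on the limiting sphere, whereas the familiar icosahedral cluster has an atom at its center. In general, (18) shows that $\tau(n)$ can be read off from the minimum of the transformed energy as a critical exponent.

## 6 Numerical Conditioning

The differential equation for the solution curve in [21, Theorem 3] involves the inverse Hessian of $\langle f\rangle_\lambda$. Rigid motions make six eigenvalues vanish, and these can be factored out. Since Lemma 5 is uniform in $n$, we can show that many more eigenvalues are extremely small on a whole interval of widths.

**Theorem 4** *Under Assumptions 1 and 4 there are $\lambda_1<\lambda_c$, $c>0$ and $n_0$, depending only on $h$, with the following property. If $n\ge n_0$, $\lambda_1<\lambda<\lambda_c$, and $x$ is a centered global minimizer of $\langle f\rangle_\lambda$, then*
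$$\big|\,\|x_i\|/R-1\big|\le e^{-c\sqrt n\log n}\qquad\text{for every }i,$$
*and $\nabla^2\langle f\rangle_\lambda(x)$ has at least $n$ eigenvalues in $[0,e^{-c\sqrt n\log n}]$.*

**Proof:** Put $k=\lfloor\sqrt n\rfloor-1$. Both $k$ and $\tau(n)$ are at least a constant times $\sqrt n$, and $\gamma_l\le C^l/l!$. Apply (19) with $\delta=\delta_0$. For $\eta=e^{-c_1\sqrt n\log n}$, with $c_1>0$ small and $n$ large, we get
$$D(x)+S(x)\le R^4\eta,\qquad\sum_{l>k}\gamma_l\le\eta.$$
Hence $(\|x_i\|^2/R^2-1)^2\le n\eta$, which gives the first assertion.

Consider the displacements $v\in\mathbf R^{3n}$ with $v_i\cdot x_i=0$ for all $i$, along which $M_1,\dots,M_k$ have zero derivative at $x$. These are at most $n+(k+1)^2-1<2n$ linear conditions. So they define a subspace of dimension greater than $n$.

Take a unit vector $v$ in this subspace, and let $y=x+sv$ with $0<s\le\delta_0/2$. Then $y$ is centered, it lies in the ball of radius $\delta_0$, and $D(y)\le2D(x)+2s^4$.

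The maps $H_l$ are harmonic and bounded by $1$ on the unit ball. Their second derivatives are therefore bounded on the ball of radius $1/2$, uniformly in $l$. Thus $\|M_l(y)-M_l(x)\|\le Cs^2$ for $l\le k$, while $\|M_l(y)\|\le1$ for all $l$. By (14),
$$\Phi(y)\le C(\eta+s^4).$$

We have $\Phi(x)\ge0$ and $\nabla\Phi(x)=0$, and the third derivative of $s\mapsto\Phi(x+sv)$ is bounded by $C$. Taylor's formula gives
$$v^T\nabla^2\Phi(x)\,v\le C(\eta/s^2+s).$$
Choose $s=\eta^{1/3}$. By (11), $v^T\nabla^2\langle f\rangle_\lambda(x)\,v\le Cn^2\eta^{1/3}$ for every unit vector of the subspace. The minimax principle completes the proof. $\square$

## 7 Concluding Remarks

Under Assumption 1 and any one of Assumptions 2–4, we have identified the problem at the smooth end of the continuation. It retains almost nothing of the potential. The contact problem and the design problem do not involve $h$, and the power-tail problem involves only the exponent $p$.

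Lemma 2 also has a consequence for the anisotropic transformation, in which atom $i$ has its own width $\lambda_i$. By [21, Theorem 6], the pair $i,j$ then interacts through $h_\lambda$ with $\lambda^2=(\lambda_i^2+\lambda_j^2)/2$. Under Assumption 2 and for large widths, its well lies at distance $\kappa\lambda_i^2/2+\kappa\lambda_j^2/2+O(1)$. So the preferred distances are those of touching balls of radii $\kappa\lambda_i^2/2$, up to a bounded error.

Several questions remain. We have not counted local minimizers for power tails. Theorems 3 and 4 concern global minimizers, and other solution curves may leave the collapsed cluster. Finally, our results do not exclude an intermediate range of widths in which smoothing removes many local minimizers. Theorem 2 shows that, under Assumptions 1 and 2, the number of local minimizers can be subexponential in $n$ only at widths below a bound that does not grow with the cluster.
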